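\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\U}{\mathbb{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ob}{\mathcal{O}}

\begin{document}

\title{A short proof that uniformly decaying input-output maps of finite
Hankel-rank have stable minimal state-linear realizations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Petreczky, Ortega, Rossmannek and Dar\'oczy proved that a family of
input-output maps has a uniformly exponentially stable state-linear
realization exactly when it has finite Hankel-rank, is bounded, and decays
uniformly. The decay is then exponential, and each exponential decay rate
of the family is inherited by all its minimal realizations. We give a short,
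self-contained proof of this theorem, for arbitrary sets of inputs and of
initial states. The proof puts a weighted supremum norm on the Hankel-space,
in which the shifts are contractions. It needs no reachability or
observability matrices and no joint spectral radius.
\end{abstract}

\section{Introduction}

This note concerns discrete-time \emph{state-linear systems (SLSs)}
\begin{equation}\label{eq:sls}
 x(t+1)=A_{u(t)}x(t),\quad x(0)\in B,\quad y(t)=Cx(t),
\end{equation}
with states in $\R^n$, outputs in $\R^{n_y}$, inputs in a set $\U$, and
initial states $B=\{B_j\}_{j\in J}$. The sets $\U$ and $J$ are nonempty and
otherwise arbitrary, and the matrices $A_u$ are not assumed to be bounded.

The main theorem of \cite{PORD} tells when a family of input-output maps can
be generated by a stable system of this form. This is the case if and only
if the family has finite Hankel-rank, is bounded, and decays uniformly.
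Such a family decays exponentially, and its minimal realizations are stable
with the same rate. The theorem thus says when it is legitimate to restrict
an identification method to stable models.

The proof in \cite{PORD} starts from the description of minimal realizations
as the span-reachable and observable ones. It selects finitely many input
words which give full-rank reachability and observability matrices, and
inverts these to bound each product of the $A_u$ by $n^2$ output values.
It then shows that the products are bounded and tend to zero, and obtains an
exponential rate from the theory of the joint spectral radius.

Our \emph{contribution} is a proof of the full theorem which needs none of
these steps. We give the outputs at time $t$ a weight $\mu_t$ that increases
with $t$, and measure a response map by its largest weighted output. Applying
an input shifts the outputs one step earlier, where they weigh less.
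The bounded weights $\mu_t=2-2^{-t}$ can be used before any rate is known.
With them a shift strictly decreases the norm of every nonzero decaying map,
and compactness of a finite-dimensional unit sphere turns this into
exponential decay. The weights $\mu_t=\beta^{-t}$ then carry a given rate
$\beta$ over to the minimal realizations. Besides a dimension count, we use
only that a finite-dimensional normed space has a compact unit sphere and
that all norms on it are equivalent. As a by-product, each minimal
realization of a bounded, uniformly decaying family gets a Lyapunov norm
whose formula involves no decay rate.

\textbf{Related work.}
The theorem is due to \cite{PORD}, and the tools used here are classical.
Realization by shifts on the Hankel-space goes back to \cite{Fliess,Sontag};
we reprove the small part that we need. Supremum norms with geometric weights
come from Rota and Strang \cite{RotaStrang}, see also \cite{Jungers}.
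Seminorms built from discounted outputs are studied for weighted automata in
\cite{BGP}. The idea of forcing strict decrease by a bounded increasing weight
is borrowed from converse Lyapunov theory \cite{LSW}. We apply it to
input-output maps, before any system is known to be stable.

For finite alphabets, \cite[Theorem~3]{PV} proves a square-summable analogue
of the theorem, and \cite[Theorem~1]{Coons} expresses the growth exponent of
a regular sequence through a joint spectral radius, using an argument of
\cite{BCH}. Like \cite{PORD}, these proofs recover matrix products from
outputs by means of finitely many test words. For state-affine systems on
possibly infinite-dimensional spaces, \cite{DOPR} relates uniform and
exponential input forgetting to uniformly stable and contractive
realizations, respectively. Step (III) below is a finite-dimensional
counterpart of the second of these results.

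\section{Preliminaries}

We write $\U^*$ for the set of finite words over $\U$, $\epsilon$ for the
empty word, $|w|$ for the length of $w$, and $vw$ for concatenation.
Euclidean and spectral norms are both denoted by $\|\cdot\|_2$.
For $w=u_1\cdots u_k$ put $A_w=A_{u_k}\cdots A_{u_1}$, and let $A_\epsilon$
be the identity. Thus $A_{vw}=A_wA_v$.

\subsection{State-space representations}

A \emph{response map} is a function $f:\U^*\to\R^{n_y}$. Response maps form a
vector space under pointwise operations. Throughout,
$\Psi=\{H_j\}_{j\in J}$ is a family of response maps.
The SLS $\Sigma=(\{A_u\}_{u\in\U},B,C)$ of \eqref{eq:sls} is a
\emph{realization} of $\Psi$ if
\[
 H_j(w)=CA_wB_j \qquad (j\in J,\ w\in\U^*).
\]
It is \emph{minimal} if no realization of $\Psi$ has a smaller state
dimension $n$. We allow $n=0$, which is the minimal dimension when all $H_j$
vanish.

\subsection{Realization theory of state-linear systems}

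The \emph{shift} of a response map $f$ by a word $v$ is the response map
$(v\circ f)(w)=f(vw)$. The \emph{Hankel-space} of $\Psi$ is
\[
 W_\Psi=\mathrm{Span}\{v\circ H_j\mid v\in\U^*,\ j\in J\},
\]
and its dimension is the \emph{Hankel-rank}. It is invariant under shifts,
because $w\circ(v\circ f)=(vw)\circ f$.

Given a realization $\Sigma$ of $\Psi$, let $\Ob x$ be the response map
$w\mapsto CA_wx$ of the state $x$. The map $\Ob$ is linear, and
\begin{equation}\label{eq:obs}
 \Ob B_j=H_j,\qquad \Ob(A_vx)=v\circ\Ob x .
\end{equation}

\begin{Lemma}[\cite{Fliess,Sontag}]\label{lem:real}
The family $\Psi$ has a realization if and only if $\dim W_\Psi<\infty$.
For a minimal realization, $\Ob$ is a bijection from $\R^n$ onto $W_\Psi$.
\end{Lemma}

\begin{proof}
By \eqref{eq:obs}, every realization satisfies $W_\Psi\subseteq\Ob(\R^n)$,
so $\dim W_\Psi\le n$. Conversely, if $\dim W_\Psi<\infty$, take $W_\Psi$ as
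the state space, with $A_uf=u\circ f$, $B_j=H_j$ and $Cf=f(\epsilon)$.
This is a realization, since $CA_wB_j=(w\circ H_j)(\epsilon)=H_j(w)$.
Hence a minimal realization has $n=\dim W_\Psi$. The inclusion
$W_\Psi\subseteq\Ob(\R^n)$ is then an equality, and $\Ob$ is injective.
\end{proof}

\section{Main result}

We use the stability notions of \cite{PORD}; a \emph{rate} is always a number
$\beta\in(0,1)$. The SLS \eqref{eq:sls} is \emph{globally uniformly
exponentially stable (GUES) with rate $\beta$} if $B$ is bounded and, for some
$C_g\ge1$,
\begin{equation}\label{eq:gues}
 \|A_w\|_2\le C_g\beta^{|w|}\qquad(w\in\U^*).
\end{equation}
The family $\Psi$ is \emph{uniformly decaying (UD)} if
\[
 S:=\sup_{j,\,w}\|H_j(w)\|_2<\infty,\qquad
 \lim_{t\to\infty}\ \sup_{j,\,|w|=t}\|H_j(w)\|_2=0 .
\]
It is \emph{uniformly exponentially decaying (UED) with rate $\beta$} if, for
some $C_{ed}\ge1$,
\begin{equation}\label{eq:ued}
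 \|H_j(w)\|_2\le C_{ed}\beta^{|w|}\qquad(j\in J,\ w\in\U^*).
\end{equation}
Every UED family is UD.

\begin{Theorem}[{\cite[Section III]{PORD}}]\label{thm:main}
Let $\Psi$ be a family of response maps.\\
\textbf{(A)} $\Psi$ has a GUES realization if and only if it is UD and its
Hankel-rank is finite.\\
\textbf{(B)} If $\Psi$ is UED with rate $\beta$, then each minimal realization
of $\Psi$ is GUES with the same rate $\beta$.\\
\textbf{(C)} If $\Psi$ is UD and its Hankel-rank is finite, then it is UED.
\end{Theorem}

\begin{proof}
For a response map $f$ and positive weights $\mu=(\mu_t)_{t\ge0}$, put
\[
 a_t(f)=\sup_{|w|=t}\|f(w)\|_2,\qquad
 \|f\|_\mu=\sup_{t\ge0}\mu_t\,a_t(f).
\]
Then $\|\cdot\|_\mu$ is a norm on any space of response maps on which it is
finite. The definition of the shift gives
\begin{equation}\label{eq:shift}
 a_t(v\circ f)\le a_{t+|v|}(f).
\end{equation}
We prove three implications.

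\smallskip
\textbf{(I) $\Psi$ has a GUES realization $\implies$ $\Psi$ is UED.}
By \eqref{eq:gues},
$\|H_j(w)\|_2\le C_g\|C\|_2\|B_j\|_2\,\beta^{|w|}$, and $B$ is bounded.

\smallskip
\textbf{(II) $\Psi$ is UD and $\dim W_\Psi<\infty$ $\implies$ $\Psi$ is UED.}
Take $\mu_t=2-2^{-t}$, which increases strictly from $\mu_0=1$ and stays below
$2$. For each $f\in W_\Psi$ the numbers $a_t(f)$ are finite and tend to zero:
this holds for the $H_j$, and it passes to shifts by \eqref{eq:shift} and to
linear combinations by the triangle inequality. Hence $\|\cdot\|_\mu$ is a
norm on $W_\Psi$, and
\[
 p(f)=\max_{t\ge0}\mu_t\,a_{t+1}(f)
\]
is a seminorm on $W_\Psi$. The maximum exists because its terms are
nonnegative and tend to zero. If $p(f)>0$, then at a maximizing $t$,
\[
 p(f)=\mu_t\,a_{t+1}(f)<\mu_{t+1}\,a_{t+1}(f)\le\|f\|_\mu .
\]
So $p$ is continuous, and $p<1$ on the unit sphere of $W_\Psi$. This sphere is
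compact, so $p\le\beta\|\cdot\|_\mu$ on $W_\Psi$ for some $\beta\in(0,1)$.
By \eqref{eq:shift},
\begin{equation}\label{eq:contr}
 \|u\circ f\|_\mu\le p(f)\le\beta\|f\|_\mu
 \qquad(u\in\U,\ f\in W_\Psi).
\end{equation}
Since $H_j(w)=(w\circ H_j)(\epsilon)$, applying \eqref{eq:contr} once for each
letter of $w$ gives
\[
 \|H_j(w)\|_2\le\|w\circ H_j\|_\mu\le\beta^{|w|}\|H_j\|_\mu\le2S\beta^{|w|}.
\]

\smallskip
\textbf{(III) $\Psi$ is UED with rate $\beta$ $\implies$ each minimal
realization is GUES with rate $\beta$.}
Take $\mu_t=\beta^{-t}$. Then \eqref{eq:ued} and \eqref{eq:shift} give
\[
 \|H_j\|_\mu\le C_{ed},\qquad \|v\circ f\|_\mu\le\beta^{|v|}\|f\|_\mu ,
\]
so $\|\cdot\|_\mu$ is finite on $W_\Psi$. For a minimal realization,
Lemma~\ref{lem:real} shows that $V(x)=\|\Ob x\|_\mu$ is a norm on $\R^n$.
By \eqref{eq:obs},
\[
 V(B_j)\le C_{ed},\qquad V(A_wx)\le\beta^{|w|}V(x).
\]
Choose $c\ge1$ with $c^{-1}\|\cdot\|_2\le V\le c\|\cdot\|_2$. Then
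$\|B_j\|_2\le c\,C_{ed}$ and $\|A_w\|_2\le c^2\beta^{|w|}$.

\smallskip
Parts \textbf{(B)} and \textbf{(C)} are \textbf{(III)} and \textbf{(II)}.
For \textbf{(A)}, a family with a GUES realization is UD by \textbf{(I)} and
has finite Hankel-rank by Lemma~\ref{lem:real}. Conversely, a UD family of
finite Hankel-rank has a minimal realization by Lemma~\ref{lem:real}, and that
realization is GUES by \textbf{(II)} and \textbf{(III)}.
\end{proof}

The norm of step (II) can also be read on the state space.

\begin{Corollary}\label{cor:norm}
Let \eqref{eq:sls} be a minimal realization of a UD family. Then
\begin{equation}\label{eq:V}
 V(x)=\sup_{w\in\U^*}\bigl(2-2^{-|w|}\bigr)\|CA_wx\|_2
\end{equation}
is a norm on $\R^n$, and there is $\beta\in(0,1)$ such that
$V(A_ux)\le\beta V(x)$ for all $u\in\U$ and $x\in\R^n$.
\end{Corollary}

\begin{proof}
We have $V(x)=\|\Ob x\|_\mu$ with the weights of step (II).
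Apply Lemma~\ref{lem:real}, \eqref{eq:obs} and \eqref{eq:contr}.
\end{proof}

\begin{Remark}
In step (II), finite Hankel-rank is needed only to pass from
$p(f)<\|f\|_\mu$ to a uniform factor $\beta<1$. It cannot be dropped: the
scalar map $H(w)=1/(1+|w|)$ is UD but not UED. The factor obtained from
compactness is not explicit, and we do not claim that it is the best rate.
This causes no loss in \textbf{(B)}, since step (III) applies to every rate
for which \eqref{eq:ued} holds.
\end{Remark}

\section{Special cases}

The results of \cite[Section IV]{PORD} on state-affine, linear
parameter-varying (LPV) and linear switched systems rest on
Theorem~\ref{thm:main} and on the reductions to SLSs from \cite{Sontag,PTM}.
We do not reprove them, and only note what the norm \eqref{eq:V} gives for
these classes.

\subsection{State-affine systems}

Let $x(t+1)=A_{u(t)}x(t)+b_{u(t)}$, $y(t)=Cx(t)+d$, $x(0)=x_0$, and let $H(w)$
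be the output after the input word $w$. The SLS with the same $A_u$ and $C$,
and with initial states $B_u=A_ux_0+b_u-x_0$, realizes the family of
differences $H_u(w)=H(uw)-H(w)$, $u\in\U$. Suppose that this family is UD and
that the SLS is minimal. The difference of two solutions $x,x'$ of the
state-affine recursion with the same input obeys the recursion in
\eqref{eq:sls}. Hence Corollary~\ref{cor:norm} gives
\[
 V\bigl(x(t)-x'(t)\bigr)\le\beta^t\,V\bigl(x(0)-x'(0)\bigr).
\]

\subsection{LPV and linear switched systems}

Consider an LPV system whose state matrix is
$A(\theta)=\sum_{q\in Q}\theta_qA_q$, where $Q$ is finite and the scheduling
variable $\theta$ lies in the standard simplex. Switched systems are the case
where $\theta$ is a vertex. Suppose that the associated SLS, which has input
set $Q$ and matrices $A_q$, is a minimal realization of a UD family. Then
Corollary~\ref{cor:norm} and the triangle inequality give
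\[
 V(A(\theta)x)\le\sum_{q\in Q}\theta_qV(A_qx)\le\beta V(x).
\]
Thus \eqref{eq:V} is a common Lyapunov norm for the unforced system under all
scheduling signals.

\section{Conclusions}

The stability theorem of \cite{PORD} follows from one construction, a weighted
supremum norm on the Hankel-space, used with two choices of weights. For a UD
family of finite Hankel-rank, bounded increasing weights yield exponential
decay. Geometric weights then transfer any exponential rate of the family to
all its minimal realizations.

\end{document}
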